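# Mycielski-Regularity of Radon Measures on Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw points independently from a probability measure $\mu$ on $\mathbb{R}^d$, and approximate a measurable function by its value at the nearest of the first $n$ points. If, for every such function, the approximations almost surely converge to it in measure, then $\mu$ is called Mycielski-regular. Bass proved that normalized Hausdorff measure on a self-similar set, under an open set condition, has moderated Voronoi tessellations and is Mycielski-regular. We give a short, self-contained proof of both conclusions. It makes no use of self-similarity and applies to every Radon probability measure on $\mathbb{R}^d$.

*Key words:* measures, Voronoi tessellations, nearest neighbor rule

## 1 Introduction

Let $\mu$ be a Radon probability measure on $\mathbb{R}^d$, that is, the completion of a Borel probability measure, and let $f:\mathbb{R}^d\to\mathbb{R}$ be $\mu$-measurable. Suppose that $x_0,x_1,\ldots$ are chosen independently with distribution $\mu$. After seeing $f$ at the first $n$ of these points, we estimate $f(x)$ by $f_n(x)=f(x_i)$, where $x_i$ is the one closest to $x$.

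Mycielski [9] showed that $f_n(x_n)-f(x_n)\to0$ in probability, and suggested that $f_n\to f$ in measure for almost every sequence. Fremlin [5] named the measures with this property *Mycielski-regular*. He established the property on the line and for Lebesgue measure on the cube, leaving the general case open. He also gave a sufficient condition, that of having *moderated Voronoi tessellations*. Bass [2, Theorem 3.2] then proved the following.

**Theorem 1.1 (Bass).** *Let $X\subseteq\mathbb{R}^d$ be bounded and convex, and let $\phi_1,\ldots,\phi_l:X\to X$ be contracting similitudes satisfying the open set condition with the open set $\operatorname{int}X$. Let $\mu$ be the self-similar probability measure proportional to Hausdorff measure, in the similarity dimension, on their compact invariant set $C\subseteq X$. Then $\mu$ has moderated Voronoi tessellations and is Mycielski-regular.*

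Bass's proof cuts $C$ into cylinders at a scale depending on $n$. It bounds the number of cylinders meeting a ball, computes their measures, and estimates the probability that many of them contain no sample point. Mycielski-regularity is then obtained by quoting Fremlin's criterion.

The aim of this paper is a proof that needs neither the cylinders nor the criterion. The idea is that any $k$ Voronoi tiles, with their centers removed, lie in a region that contains no sample point and is determined by $O(k)$ sample points. If that region has measure at least $\epsilon$, it is exponentially unlikely that all the other points miss it. This one estimate yields both conclusions for every Radon probability measure on $\mathbb{R}^d$ (Theorem 3.2). We quote only the theorems of Fubini and Lusin, the Borel–Cantelli lemma and the strong law of large numbers.

The two devices that we combine are well known. Covering by narrow cones goes back, in nearest neighbor theory, to Fritz [6] and Stone [10]. Devroye, Györfi, Lugosi and Walk [4, proof of Theorem 4] bound a Voronoi tile by means of the closest sample point in each cone, as we do. Taking a union bound over the few points that determine a region is the sample compression argument of Littlestone and Warmuth [8]; see [7] for its use with nearest neighbor classifiers.

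There is also earlier work on the almost sure behavior of the error of the nearest neighbor classifier, under various hypotheses, by Wagner [11], Fritz [6] and Bai [1]. We have not been able to consult the full texts of these three papers, and we claim no priority for the convergence assertion itself. Our contribution is the short proof.

Section 2 gives the definitions and explains why Theorem 1.1 is a special case of Theorem 3.2. Section 3 contains the proof.

## 2 Foundations

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{Card}(A)$ for the number of elements of $A$. Let $\Omega=(\mathbb{R}^d)^{\mathbb{N}}$ carry the product measure $\lambda=\mu^{\mathbb{N}}$. We identify $n$ with $\{0,\ldots,n-1\}$. For $\omega=(x_i)_{i=0}^\infty\in\Omega$ and $J\subseteq\mathbb{N}$, put $\omega[J]=\{x_j:j\in J\}$. Apart from notation, the definitions below are Fremlin's [5].

**Definition 2.1.** *For $\omega\in\Omega$ and $i<n$, the Voronoi tile $V_{n,i}=V_{n,i}(\omega)$ consists of those $x$ for which $i$ is the least index $j<n$ minimizing $\|x-x_j\|$. The punctured tile is $V'_{n,i}=V_{n,i}\setminus\{x_i\}$. Given $f:\mathbb{R}^d\to\mathbb{R}$, let $f_n$ be the function equal to $f(x_i)$ on $V_{n,i}$.*

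For each $n\ge1$ the tiles partition $\mathbb{R}^d$. A term that repeats an earlier one has an empty tile.

### 2.1 The Two Properties

**Definition 2.2.** *The measure $\mu$ is Mycielski-regular if, for each $\mu$-measurable $f:\mathbb{R}^d\to\mathbb{R}$, we have $f_n\to f$ in $\mu$-measure for $\lambda$-almost every $\omega$.*

**Definition 2.3.** *The measure $\mu$ has moderated Voronoi tessellations if to each $\epsilon>0$ there corresponds an $M\geq0$ with*

$$\sum_{n=1}^\infty\lambda\Big\{\omega:\ \mu\Big(\bigcup\{V'_{n,i}: i<n,\ \mu(V'_{n,i})\ge M/n\}\Big)\ge\epsilon\Big\}<\infty. \tag{1}$$

The events in (1) shrink as $\epsilon$ grows, so it suffices to consider $\epsilon<1$. Every random set $U(\omega)$ in this paper is defined by finitely many Borel conditions on $(\omega,x)$. Hence $\omega\mapsto\mu(U(\omega))$ is measurable, by Fubini's theorem.

### 2.2 Self-Similar Measures

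All that we need to know about the measure in Theorem 1.1 is that it is a Borel probability measure carried by a compact subset of $X$. After completion it may be regarded as a Radon probability measure on $\mathbb{R}^d$ for which $\mathbb{R}^d\setminus X$ is null. Almost every sequence lies in $X$, and its tiles in $X$ are the sets $V_{n,i}\cap X$. A measurable function on $X$ remains measurable when extended by zero. Thus both properties pass from $\mathbb{R}^d$ to $X$, and Theorem 1.1 follows from Theorem 3.2.

## 3 Radon Measures and Mycielski-Regularity

By compactness, the unit sphere can be partitioned into finitely many Borel sets $D_1,\ldots,D_\Gamma$ of diameter less than $1$, where $\Gamma$ depends only on $d$. The cones $Q_c=\{tu:t>0,\ u\in D_c\}$ partition $\mathbb{R}^d\setminus\{0\}$. For a point $z$ and a finite set $A\subseteq\mathbb{R}^d$, define

$$S(z,A)=\bigcup_{c=1}^{\Gamma}\big\{x\in z+Q_c:\ \|x-z\|<\|a-z\|\text{ for all }a\in A\cap(z+Q_c)\big\}. \tag{2}$$

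In words, each cone at $z$ is cut off where it first meets $A$, and is kept whole if it misses $A$. The following lemma is all the geometry we use.

**Lemma 3.1.** *Let $z\in\mathbb{R}^d$ and let $A\subseteq\mathbb{R}^d$ be finite.*

*(a) The set $S(z,A)$ contains no point of $A$.*

*(b) There is $B\subseteq A$ with $\operatorname{Card}(B)\le\Gamma$ such that $S(z,A')=S(z,A)$ whenever $B\subseteq A'\subseteq A$.*

*(c) If $x\ne z$ and $\|x-z\|\le\|x-a\|$ for all $a\in A$, then $x\in S(z,A)$.*

PROOF. Part (a) is immediate from (2). For (b), take a point of $A\cap(z+Q_c)$ closest to $z$, for each $c$ for which this set is nonempty.

For (c), suppose that $x\neq z$ and $x\notin S(z,A)$. Then some $a\in A$ lies in the same cone at $z$ as $x$ and is no farther from $z$. Write $x=z+ru$ and $a=z+tv$, where $0<t\le r$ and $u,v$ are unit vectors with $\|u-v\|<1$. Then

$$\|x-a\|=\|(r-t)u+t(u-v)\|<(r-t)+t=\|x-z\|. \qquad\square$$

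**Theorem 3.2.** *Every Radon probability measure $\mu$ on $\mathbb{R}^d$ has moderated Voronoi tessellations and is Mycielski-regular.*

PROOF. Fix $0<\epsilon<1$ and put

$$M=\frac{4(\Gamma+1)}{\epsilon}\ln\frac{4e}{\epsilon}.$$

Let $E_n$ be the set of $\omega$ for which some $I\subseteq n$ satisfies

$$\operatorname{Card}(I)\le n/M\qquad\text{and}\qquad\mu\Big(\bigcup_{i\in I}V'_{n,i}\Big)\ge\epsilon. \tag{3}$$

**Claim 3.3.** *For every $n\ge1$, $\lambda(E_n)\le e^{-\epsilon n/4}$.*

PROOF. For fixed $I\subseteq J\subseteq n$, let

$$U_{I,J}=\bigcup_{i\in I}S(x_i,\omega[J]),$$

and let $E_{I,J}$ be the event that $\mu(U_{I,J})\ge\epsilon$ and $x_j\notin U_{I,J}$ for all $j\in n\setminus J$. The set $U_{I,J}$ depends only on the coordinates in $J$. Holding these fixed and integrating over the others gives

$$\lambda(E_{I,J})\le(1-\epsilon)^{n-\operatorname{Card}(J)}\le e^{-\epsilon n}e^{\operatorname{Card}(J)}. \tag{4}$$

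Now let $\omega\in E_n$, with $I$ as in (3). By Lemma 3.1(b), we can add at most $\Gamma$ indices for each $i\in I$ to obtain a set $J$, with $I\subseteq J\subseteq n$, such that $S(x_i,\omega[J])=S(x_i,\omega[n])$ for all $i\in I$. By (a), $U_{I,J}$ misses $\omega[n]$. By (c), it contains $V'_{n,i}$ for every $i\in I$. Hence $\omega\in E_{I,J}$ for some pair with $\operatorname{Card}(J)\le m$, where $m=(\Gamma+1)n/M$.

There are $\binom nk2^k$ pairs $I\subseteq J\subseteq n$ with $\operatorname{Card}(J)=k$. Summing (4), and writing $2e=(4e/\epsilon)(\epsilon/2)$, we get

$$\lambda(E_n)\le e^{-\epsilon n}\sum_{0\le k\le m}\binom nk(2e)^k\le e^{-\epsilon n}\Big(\frac{4e}{\epsilon}\Big)^{m}\sum_{k=0}^n\binom nk\Big(\frac\epsilon2\Big)^k. \tag{5}$$

The last sum equals $(1+\epsilon/2)^n\le e^{\epsilon n/2}$, and $(4e/\epsilon)^m=e^{\epsilon n/4}$ by the choice of $M$. The claim follows. $\square$

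*Moderated tessellations.* The punctured tiles are disjoint, so at most $n/M$ of them have measure at least $M/n$. The $n$th event in (1) is therefore contained in $E_n$, and the series converges by Claim 3.3.

*Mycielski-regularity.* Let $f$ be $\mu$-measurable. By Lusin's theorem there is a compact set $K$ such that $f|_K$ is continuous and $\mu(\mathbb{R}^d\setminus K)<1/M$. Choose $\delta>0$ so that $|f(x)-f(y)|<\epsilon$ whenever $x,y\in K$ and $\|x-y\|<\delta$. Cover $K$ by finitely many open balls of radius $\delta/2$ and discard those of measure zero. The remaining balls cover a Borel set $K'\subseteq K$ with $\mu(K')=\mu(K)$.

For almost every $\omega$, the following hold for all large $n$:

1. $\omega\notin E_n$, by Claim 3.3 and the Borel–Cantelli lemma.
2. The set $I=\{i<n:x_i\notin K\}$ has at most $n/M$ elements, by the strong law of large numbers.
3. The set $\omega[n]$ meets each remaining ball, since these are finitely many and have positive measure.

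Fix such $\omega$ and $n$. By the first two statements, $W=\bigcup_{i\in I}V'_{n,i}$ has measure less than $\epsilon$. Let $x\in K'\setminus W$, and let $V_{n,i}$ be the tile containing $x$. Either $x=x_i$ or $i\notin I$, and in both cases $x_i\in K$. By the third statement, $\|x-x_i\|<\delta$. Therefore $|f_n(x)-f(x)|=|f(x_i)-f(x)|<\epsilon$, and so

$$\mu\{x:|f_n(x)-f(x)|\ge\epsilon\}\le\mu(\mathbb{R}^d\setminus K')+\mu(W)<\frac1M+\epsilon<2\epsilon. \tag{6}$$

Apply this with $\epsilon=\frac12,\frac13,\ldots$ and discard the countably many exceptional null sets. For every remaining $\omega$, we have $f_n\to f$ in measure. $\square$

**Example.** In the plane we may cut the unit circle into seven equal arcs, since $2\sin(\pi/7)<1$. For $0<\epsilon<1$, the constant $M=32\epsilon^{-1}\ln(4e/\epsilon)$ then satisfies (1) for all Radon probability measures on $\mathbb{R}^2$ at once. These include the measure on the planar Cantor set considered in [2], as well as self-similar measures with arbitrary weights and overlaps.

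### 3.1 Conclusion

Both parts of Theorem 1.1 come from Claim 3.3, whose constants depend only on $d$ and $\epsilon$. The similitudes, the open set condition and the convexity of $X$ play no role. Taking $f$ to be the indicator function of a closed set gives an affirmative answer to Problem GO as stated in [5, 1A]. As with other cone arguments (compare [3]), the proof works for any norm on $\mathbb{R}^d$, with $\Gamma$ chosen for that norm. Finite dimension is needed to obtain finitely many cones, and we make no assertion about general metric spaces.
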